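# THE OPTIMAL RATE FOR A HISTOGRAM WITH CONVEX CELLS IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

This paper determines how fast a histogram on $\mathbb R^d$, $d\ge3$, can converge when its cells are arbitrary convex sets that may depend on the sample. The error is integrated over a compact set. Near this set the density is assumed positive and twice continuously differentiable, with nondegenerate critical points, and its Hessian is definite at some interior point. The smallest expected integrated squared error is then $n^{-4/(d+1)+o(1)}$, whereas the best fixed convex partition gives $n^{-4/(d+5)}$. Over Hölder classes of order $s\ge2$, with the density and its gradient bounded away from zero, a data-driven histogram attains the minimax rate whenever $(d-3)s<2d$. In three dimensions this covers every $s\ge 2$.

*AMS subject classifications.* Primary 62G07; secondary 60D05, 62G20.
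*Key words and phrases.* Histogram, convex cells, data-dependent partition, integrated squared error, ham sandwich theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, with distribution $F$. Let $\Omega$ be a compact set with nonempty interior. A *convex partition* is a finite family $Q$ of disjoint convex sets of positive finite volume that covers almost all of $\Omega$, including every observation in $\Omega$. Write $N(\Delta)$ for the number of observations in $\Delta$ and $|\Delta|$ for its volume. The histogram and its integrated squared error are

$$H_n(x|Q):=\frac{N(\Delta)}{n|\Delta|}\quad(x\in\Delta\in Q),\qquad \mathrm{ISE}(n,Q):=\int_\Omega\big(H_n(x|Q)-f(x)\big)^2dx .$$

The heights are the ordinary ones. Only the cells are at our disposal.

On the line, Scott (1979) and Freedman and Diaconis (1981) found the smallest mean error for cells of equal width. Kogure (1987) found it for arbitrary fixed intervals, and raised the question of choosing the cells from the data. Freeing the cells lowered the constant but left the rate $n^{-2/3}$ unchanged.

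We ask Kogure's question in $\mathbb R^d$, with convex sets in place of intervals and with cells that may depend on the sample. Some restriction on shape is needed, since a cell with thin tentacles can collect any observations it likes.

Data-dependent cells have been studied by Lugosi and Nobel (1996), Klemelä (2009) and Simensen, Christensen and Hjort (2025), among others. These authors obtain consistency, or rates governed by the usual balance of bias and variance. We show that this balance can be escaped. For $d\ge3$ the sampling error can be cancelled on cells that hold only $n^{o(1)}$ observations each.

Three other lines of work are close to ours.

- Davydov (2012) showed that step functions on $m$ convex cells approximate a smooth function with error of order $m^{-2/(d+1)}$, and in general no better. See also Davydov, Kozynenko and Skorokhodov (2020). We use his flat cells and the idea of his lower bound.
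- Soberón (2012) and Karasev, Hubard and Aronov (2014) divide several measures equally among convex cells. Their theorems do not make the cells small.
- Holroyd and Martin (2015) and Markó and Timár (2016) allot equal volumes to Poisson points, with bounds on diameters but without convexity.

We also borrow the dyadic transport of Ajtai, Komlós and Tusnády (1984), and repeated bisection as in Lovász and Simonovits (1993).

Let $U$ be a bounded open set containing $\Omega$. Our conditions are:

(C.1) $f$ is positive and twice continuously differentiable on $U$;

(C.2) every critical point of $f$ in $U$ is nondegenerate;

(C.3) the Hessian of $f$ is positive or negative definite at some interior point of $\Omega$.

They hold, for instance, for a normal density when $\Omega$ is a ball about the mean.

## 2. Asymptotic behaviour of ISE

Let $\mathscr P$ be the class of all convex partitions. Throughout, $n$ is large, $\ell:=\log n$, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. An event holds *with high probability* if it fails with probability $O(n^{-A})$ for every $A$.

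**THEOREM 1.** *Let $d\ge3$ and assume* (C.1)–(C.3). *Then*

$$c\,n^{-4/(d+1)}\le E\Big[\inf_{Q\in\mathscr P}\mathrm{ISE}(n,Q)\Big]\le n^{-4/(d+1)}\exp(C\ell^{0.9}).\tag{2.1}$$

*If in addition $f$ has no critical point in $\Omega$, then with high probability*

$$\inf_{Q\in\mathscr P}\|H_n(\cdot|Q)-f\|_{L_p(\Omega)}=n^{-2/(d+1)+o(1)}\quad\text{for all }1\le p\le\infty .$$

For $d=3$, a cubical grid has mean error of order $n^{-2/5}$. The best fixed convex partition has $n^{-1/2}$, by Proposition 1 below, and a second-order kernel estimate has $n^{-4/7}$. Theorem 1 gives $n^{-1+o(1)}$.

The best partition depends on $f$, but any good estimate $\hat f$ can take the place of $f$. Let $\hat Q$ minimize $\|H_n(\cdot|Q)-\hat f\|_{L_2(\Omega)}$ to within $1/n$. For $s\ge2$ and a large constant $b$, let $\Sigma_s$ be the class of densities that, on $U$, belong to the Hölder space $C^s$ with norm at most $b$ and satisfy $f\ge1/b$ and $|\nabla f|\ge1/b$.

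**THEOREM 2.** *Let $d\ge3$. Under* (C.1) *and* (C.2),

$$E\,\mathrm{ISE}(n,\hat Q)\le 8E\|\hat f-f\|^2_{L_2(\Omega)}+n^{-4/(d+1)}\exp(C\ell^{0.9}).\tag{2.2}$$

*The smallest maximal risk over $\Sigma_s$ among histograms with data-dependent convex cells has the minimax order $n^{-2s/(2s+d)}$ if $(d-3)s<2d$. Otherwise it is $n^{-4/(d+1)+o(1)}$. Both rates are attained by $\hat Q$ when $\hat f$ is a suitable kernel estimate.*

These are statements about what a histogram can achieve. We give no efficient algorithm for $\hat Q$, and we do not know the optimal exponent for $d=2$.

Theorem 1 is the combination of the next two propositions. The first contains the lower bound.

**PROPOSITION 1.** *Assume* (C.1) *and* (C.3). *For every sample and every $Q\in\mathscr P$,*

$$\int_\Omega|H_n(x|Q)-f(x)|\,dx\ge c\,n^{-2/(d+1)}.$$

*The infimum of $E\,\mathrm{ISE}(n,Q)$ over nonrandom convex partitions has exact order $n^{-4/(d+5)}$.*

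**PROPOSITION 2.** *Let $d\ge3$ and assume* (C.1) *and* (C.2). *Then the upper bound in* (2.1) *holds. If $f$ has no critical point in $\Omega$, then with high probability some $Q\in\mathscr P$ has*

$$\|H_n(\cdot|Q)-f\|_{L_\infty(\Omega)}\le n^{-2/(d+1)}\exp(C\ell^{0.9}).$$

The construction behind Proposition 2 comes from three remarks.

(i) A cell that holds exactly its expected number of observations has no sampling error, however small it is.

(ii) When $d\ge3$, many standard deviations of surplus can be passed through a flat wall by cutting small convex cells out of both its sides.

(iii) When $d\ge3$, a hyperplane can halve the surplus together with two further measures. These two can be used to steer the shapes of the pieces.

Accordingly the partition is built in three steps.

*Step 1.* Cover $\Omega$ by flat regions that follow the level surfaces of $f$.

*Step 2.* Pass surplus between these regions until almost none is left. This leaves them dented.

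*Step 3.* Cut each dented region into convex cells on which the histogram has one common height.

Step 3 is the main difficulty, and we state it separately. Fix constants $c_0,C_0>0$. A *frame* consists of the following nonrandom objects:

- an affine coordinate system, in which lengths and volumes are measured;
- a number $k$ with $c_0\exp(\ell^{0.9})\le k\le n$, such that $\big|nF(S)-k|S|\big|\le C_0|S|$ for all $S\subset[-2C_0,2C_0]^d$;
- a point $O$, and a list of at most $n^{C_0}$ linear functions of $x-O$ whose gradients have length at most $C_0$.

Put $\lambda(x):=x_1+\dots+x_d$. A *room* in the frame is an open polyhedron $R$ with the following properties.

(R.1) $\{x\in(0,\infty)^d:\lambda(x)<c_0\}\subset R\subset(0,C_0)^d$, and $\lambda(O)<c_0/4$.

(R.2) $R=\{\gamma<1\}$, where $\gamma$ is continuous, is positively homogeneous in $x-O$, and agrees at each point with a member of the list. Also, $R$ is a Boolean combination of at most $\ell^{9d}$ half-spaces.

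(R.3) Within any ball of radius $\ell^{-8}$, the boundary of $R$ is covered by at most $C_0$ hyperplanes $\{\alpha=1\}$ with $\alpha$ in the list.

So a room is star-shaped about $O$ and has a convex corner near $O$. It may depend on the sample.

**PROPOSITION 3.** *Let $d\ge3$, and let at most $n$ frames be given. With high probability, every room $R$ in each of them can be divided into convex polytopes $\Delta$, with no observation on their boundaries, such that*

$$N(\Delta)/|\Delta|=N(R)/|R|\quad\text{for every }\Delta .$$

## 3. Proofs

To show that an event has high probability we may replace the sample by a Poisson process with mean measure $nF$, because conditioning on $n$ points multiplies probabilities by at most $C\sqrt n$. Almost surely no hyperplane contains more than $d$ observations, and no hyperplane from a nonrandom countable list contains any. Apart from checking that they carry no observations, we ignore the boundaries of polyhedra.

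One remark is used twice. Let $S_b$ be a continuously increasing family of polytopes, and let $\mu$ be an absolutely continuous measure. Then $N(S_b)-\mu(S_b)$ decreases continuously, except for upward jumps of size at least 1. Suppose it starts above $\theta$ and ends below $\theta$. At the first $b$ where it is at most $\theta$, it equals $\theta$, and no observation lies on the moving boundary. We call this a *downcrossing*.

### Proof of Proposition 1

By (C.3) there is a closed ball $B\subset\Omega$, with $F(B)\le\frac12$, on which the Hessian is definite and the gradient does not vanish. Let $\Delta\subset B$ be convex, and let $\sigma$ be the mean of $|f-a|$ over $\Delta$ for some constant $a$.

By John's theorem, $\Delta$ contains an ellipsoid whose $d$-fold dilate contains $\Delta$. Let its semi-axes be $a_1\ge\dots\ge a_d$. Averaging second differences along the longest axis gives $\sigma\ge ca_1^2$. Comparing $f$ with its tangent plane gives $\sigma\ge ca_d-Ca_1^2$. Since $|\Delta|\le Ca_1^{d-1}a_d$,

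$$\sigma\ge c\max\{(\operatorname{diam}\Delta)^2,\ |\Delta|^{2/(d+1)}\}.\tag{3.1}$$

If empty cells cover half of $B$, the $L_1$ error is at least $c$. Otherwise at most $n$ cells cover half of $B$. Applying (3.1) to their intersections with $B$, and then Jensen's inequality, proves the first assertion.

Now let $Q$ be nonrandom, and let $B'$ be concentric with $B$ and of half the radius. By (3.1), a cell $\Delta$ that meets $B'$ and leaves $B$ contributes at least $c|\Delta\cap B|$ to the risk. A cell inside $B$ contributes at least

$$c/n+c|\Delta|^{1+4/(d+1)}\ge c|\Delta|\,n^{-4/(d+5)}.$$

Summation gives the lower bound.

For the upper bound use Davydov's cells. Cut cubes of side $h$ into slabs of thickness $h^2$ perpendicular to the gradient at their centres. The risk is $O(h^4+h^{-d-1}/n)$, and we take $h=n^{-1/(d+5)}$. □

### Proof of Proposition 2

We assume Proposition 3 for now. Shrinking $U$, we may suppose that (C.1) and (C.2) hold on its closure. Put

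$$k_0:=\exp(\ell^{0.9}),\qquad h:=(k_0/n)^{1/(d+1)},\qquad \nu_0:=N-nF .$$

Choose large constants $M$, $M_1$ and $M_2$, in that order.

**Bricks.** Let $f_h$ be the piecewise linear interpolant of $f$ on the standard triangulation of $h\mathbb Z^d$. Then $|f_h-f|\le Ch^2$ and $|\nabla f_h-\nabla f|\le Ch$. For each integer $j$, let $Y_j$ be a maximal $h$-separated subset of

$$\{x\in U:\ f(x)=jMh^2,\ |\nabla f(x)|\ge M_1h\}.$$

Take $y\in Y_j$, in a fixed compact neighbourhood of $\Omega$ inside $U$, with $r:=|\nabla f(y)|\ge2M_1h$. The *brick* of $y$ is the set of $x$ within $5h$ of $y$ that satisfy $|f_h(x)-jMh^2|<Mh^2/2$ and are nearer to $y$ than to the rest of $Y_j$.

A point of this layer with $|\nabla f|\ge\frac32M_1h$ is within $h/10$ of the level surface $\{f=jMh^2\}$, and so within $2h$ of $Y_j$. Hence each brick is a polyhedron within $2h$ of its site $y$. The bricks are disjoint, and they cover all points near $\Omega$ at which $|\nabla f|\ge3M_1h$.

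Introduce *local coordinates* at $y$, with unit $h$ in the directions tangent to the level surface and unit $Mh^2/r$ in the normal direction. In these coordinates

$$(f_h-jMh^2)/(Mh^2)=x_d+\psi(x),$$

where $\psi$ and its gradient are $O(1/M)$ on the ball $B(0,5)$. Thus the brick lies in $B(0,3)$. It is bounded by $O(1)$ hyperplanes, each with $B(0,\frac13)$ on its inner side. The local coordinates of nearby bricks differ by affine maps of bounded distortion.

On bounded sets in local coordinates, $f$ varies by $O(h^2)$. Put $k:=nf(y)Mh^{d+1}/r$. Then $ck_0\le k\le Ck_0/h$, so $kh^2\to0$. Hence $nF(S)=k|S|+O(|S|)$ for such sets, as a frame requires.

Divide each brick by the local coordinate hyperplanes into $2^d$ *chambers*. Each chamber has a convex corner at the site, and contains a ball of radius $c$ that lies on the inner side of all its facets. There are at most $n$ chambers.

**Doors.** Call two chambers *adjacent* if their boundaries share a flat $(d-1)$-dimensional disc of local radius $c_1$, at local distance at least $c_1$ from all sites. Choose one such disc, the *door*, for each adjacent pair. A chamber has $O(1)$ doors.

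Consider two chambers within local distance 1 of each other, in the part of a small neighbourhood of $\Omega$ where $|\nabla f|\ge M_2h/2$. If $c_1$ is small, they are joined by a chain of $O(1)$ adjacent chambers. To see this, draw a segment between uniform random points of their two balls. The nearby sites and the nonflat boundary points of the nearby chambers lie in $O(1)$ flats of codimension 2. With positive probability the segment stays at distance $Cc_1$ from these flats. Each of its $O(1)$ passages from one chamber to another is then at the centre of a shared disc.

**The flow.** Let $x_0\in\Omega$ have $r:=|\nabla f(x_0)|\ge M_2h$. The $d-1$ tangential coordinates at $x_0$, together with $f/r$, form a bi-Lipschitz chart on a ball of radius $cr$. In this chart take a cube of side $cr$ centred at $x_0$. Place in it a lattice

$$\mathbb L=\{1,\dots,m\}^{d-1}\times\{1,\dots,m^2\},$$

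where $m$ is a power of 2 and is of the order of a large constant times $r/h$. In local coordinates the lattice spacing is a small constant. So each chamber inside the cube contains at least one and at most $C$ lattice points. The values of $k$ within the cube are comparable.

By (C.2), $|\nabla f|$ is comparable near a critical point to the distance from that point. Hence $O(\ell)$ of these cubes, each shrunk by one half, cover $\Omega\cap\{|\nabla f|\ge M_2h\}$. Assign every chamber that meets this set to one lattice point that it contains. For a lattice point $z$, put $\xi(z):=\nu_0(\text{chamber assigned to }z)$, or $\xi(z):=0$ if there is none.

For $p=1,2,4,\dots,m$, divide $\mathbb L$ into blocks of shape $p\times\dots\times p\times p^2$. Let $\xi_p$ be the function obtained by averaging $\xi$ over these blocks. By the Poisson tail bound, with high probability

$$|\xi_p|\le\ell\sqrt k\,p^{-(d+1)/2}\quad\text{for all }p\text{ and all lattices}.\tag{3.2}$$

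A function on a lattice box that sums to zero and is bounded by $\sigma$ is the divergence of a flow bounded by $2\sigma$ times the longest side. This follows by averaging out one coordinate at a time. So $\xi_p-\xi_{2p}$ is the divergence of a flow bounded by

$$C\ell\sqrt k\,p^{2-(d+1)/2}\le C\ell\sqrt k .$$

Here we have used $d\ge3$.

Sum over $p$, route each lattice edge through a chain of doors, and sum over the lattices. We obtain a flow of at most $C\ell^3\sqrt k$ through each door. On each lattice it replaces $\xi$ by the constant $\xi_m$.

**Transfer through a door.** Work in the local coordinates of one of the two chambers. Put $a:=\ell^{-8}$, and place at least $ca^{1-d}$ disjoint $(d-1)$-cubes of side $a$ in the central half of the door. On each side of each cube consider the right pyramids with that base and height at most $c_2a$, where $c_2$ is a small constant.

Each chamber contains the cones from the centre of its ball over its doors, and these cones are disjoint. So the pyramids lie inside the chambers, and pyramids on different bases are disjoint.

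Put $\sigma:=\sqrt{ka^d}$. Call a base *good* if, on both sides, $\nu_0$ exceeds $\sigma$ on the pyramid of height $c_2a/2$ and is below $-\sigma$ on the pyramid of height $c_2a$. By the central limit theorem the bases are good with probability at least $c$, and they are independent. With high probability every door has at least $ca^{1-d}$ good bases.

On a good base, downcrossings give two opposite pyramids with $\nu_0$-values $\theta$ and $-\theta$, for any $|\theta|\le\sigma/2$. Round their heights down to multiples of $n^{-20}$. This passes no observation, since just before such an observation the value would already have been below its target. So the values change by less than $n^{-10}$.

The union of the two pyramids is convex, and we make it a cell. Removing it moves surplus $\theta$ from one chamber to the other, up to the rounding error. The door can therefore carry any flow up to

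$$ca^{1-d}\sigma=ca^{1-d/2}\sqrt k\ge c\ell^4\sqrt k,$$

which is more than is needed.

After all transfers, each chamber has become a room. Indeed, reflect the coordinates so that it lies in the positive orthant. The dents avoid a neighbourhood of the corner, which gives (R.1) with a fixed point $O$ near the corner. If $c_2$ is small, all facets have a fixed ball about $O$ on their inner side. The rounded heights leave at most $n^C$ possible facets. This gives (R.2). A ball of radius $a$ meets $O(1)$ dents, which gives (R.3). We divide the rooms by Proposition 3.

The part of $\Omega$ outside the bricks lies in $O(1)$ cubes of side $Ch$ about the critical points. These cubes meet $O(1)$ bricks. So what remains of them can be divided into $O(1)$ nonrandom convex cells. This completes the partition.

**The error.** On a double pyramid the histogram is within $Ch^2$ of $f$. On the cells of a room $R$ it is within

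$$Ch^2+C|\nu_0(R)|/k$$

of $f$. The second term contributes at most $C\nu_0(R)^2/(nk)$ to the ISE.

For an assigned chamber, $\nu_0(R)$ is, up to rounding errors, the sum of $\xi_m$ over the lattice points in the chamber. By (3.2) with $p=m$ and the Cauchy–Schwarz inequality, these terms contribute at most $C\ell^4/n$ in all.

Only $O(1)$ unassigned chambers meet $\Omega$. Each keeps in addition its own surplus, which is at most $\ell\sqrt k$ with high probability, and this adds $C\ell^2/n$. The cells at the critical points contribute $O(h^4+1/n)$ in expectation. On the exceptional event we use a single large cube as the only cell. The expected error is thus $O(h^4+\ell^4/n)=O(h^4)$, as required.

If $\Omega$ contains no critical point, there are $O(1)$ lattices, each with $km^{d+1}\ge cn$. Every chamber that meets $\Omega$ is assigned. Then $|\nu_0(R)|/k\le C\ell/\sqrt n\le h^2$ for these chambers, which gives the uniform bound. □

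### Proof of Proposition 3

It suffices to treat one frame, since all the bounds below are uniform. We use the scales

$$\Lambda:=e^{(\log\ell)^2},\qquad\delta:=e^{-\ell^{0.6}},\qquad w:=e^{-\ell^{0.7}},\qquad\varrho:=e^{-\ell^{0.7}(\log\ell)^2}.$$

Note that $\Lambda$ exceeds every fixed power of $\ell$. For a room $R$ put

$$\nu(S):=N(S)-N(R)\,|S|/|R|.$$

We must divide $R$ into convex polytopes on which $\nu$ vanishes.

**Preliminaries.** Call a subset of $[-2C_0,2C_0]^d$ *elementary* if it is a Boolean combination of at most $\ell^{10d}$ half-spaces. Such sets cut out at most $\exp(\ell^C)$ subsets of any $2n$ points. We apply the relative deviation inequalities of Vapnik and Chervonenkis; see Anthony and Shawe-Taylor (1993). They give $L=\ell^C$ such that, with high probability, $|N(S)-k|S||\le L(\sqrt{k|S|}+L)$ for all elementary $S$. This applies to $R$ itself. Increasing $L$, we have for all rooms and all elementary $S$

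$$|\nu(S)|\le L\big(\sqrt{k|S|}+L\big),\qquad \big|N(R)/|R|-k\big|\le L\sqrt k .\tag{3.3}$$

Let $T$ be elementary with $k^{-3/4}\le|T|\le\Lambda^{-1/2}$. Call $T$ *high* if $N(T)>k|T|+\sqrt{k|T|}$, and *low* if $N(T)<k|T|-\sqrt{k|T|}$. For nonrandom $T$, each of these events has probability at least $0.1$. By (3.3), if $S$ is elementary and $|S\triangle T|\le\Lambda^{-1/2}|T|$, then

$$\nu(S)\ge\tfrac12\sqrt{k|T|}\ \text{ if $T$ is high},\qquad \nu(S)\le-\tfrac12\sqrt{k|T|}\ \text{ if $T$ is low}.\tag{3.4}$$

Let $\pi$ be a finite measure and $\beta<\frac12$. There is a set of at most $\beta^{-C}$ half-spaces such that every half-space differs from one of them by $\pi$-measure at most $\beta\pi(\mathbb R^d)$; see Dudley (1978). We fix one such *$\beta$-net* for each $\pi$ and $\beta$.

We also use two facts about a convex body $K$. First, shrinking $K$ by a factor $\zeta$ towards one of its points gives a subset of volume $\zeta^d|K|$. Second, if the range of an affine function $u$ on $K$ has length $\rho$, then

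$$|K\cap\{a\le u\le a+b\}|\le d\,b\,|K|/\rho .\tag{3.5}$$

Our first lemma repairs a cut that is nearly balanced, by removing a small convex cell at a corner.

**LEMMA 1.** *Fix $\eta$ with $\exp(-\ell^{0.8})\le\eta\le1/\Lambda$. With high probability the following holds for all rooms and all choices of $K,\Pi,V,t,\theta$.*

*Let $K\subset(0,C_0)^d$ be a convex polytope with at most $\ell$ facets. Let $\Pi$ be a hyperplane, free of observations, that divides $K$ into parts $K^\pm$ of volume at least $V\ge k^{-1/2}$. Let $t$ be an affine function, and let*

$$|\theta|\le\delta\eta^d\sqrt{kV}.$$

*Then there are half-spaces $G^\pm$ such that the sets $Z^\pm:=K^\pm\cap G^\pm$ satisfy $\nu(Z^\pm)=\pm\theta$ and together form a convex polytope $Z$. No observation of $K^\pm$ lies on the boundary of $G^\pm$. Moreover $Z\subset v+\eta(K-K)$, where $v$ is a vertex of $K\cap\Pi$ at which $t$ is at least the midpoint of its range on $K\cap\Pi$.*

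**PROOF.** *Coordinates.* Let $A$ be the closure of $K\cap\Pi$. Choose coordinates $x\in\mathbb R^{d-1}$ on $\Pi$ in which $A$ lies between concentric balls of radii $1$ and $d-1$. Let $e$ be the unit vector along the gradient of $t$ on $\Pi$, or any unit vector if that gradient is zero.

A linear function whose gradient lies in the ball $B(e,1/2d)$ is maximized over $A$ at a vertex where $t$ is at least its midrange. There are at most $\ell^d$ vertices. So the normal cone of one such vertex $v$ fills a fraction $\ell^{-d}$ of this ball and, being convex, contains a ball of radius $c\ell^{-d}$ inside it. After a rigid motion we therefore have $v=0$ and

$$x_1\ge c\ell^{-d}|x|\quad\text{on }A.\tag{3.6}$$

Join points of the closure of $K$ that are farthest from $\Pi$ on its two sides. The segment meets $A$ at a point $o$. Take the $z$-axis parallel to this segment, scaled so that the nearer endpoint has $|z|=1$. By convexity, for $|z|\le1$ the section of $K$ at height $z$ lies between $o+(1-|z|)(A-o)$ and $o+(1+|z|)(A-o)$. The unit cube of the coordinates $(x,z)$ has frame volume $\omega$, where $cV\le\omega\le C$.

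*Candidates.* Put $I:=\lceil\ell^{0.55}\rceil$, $a_i:=\eta\Lambda^{-i}$ and $b_j:=a_{I+1}\Lambda^{-j}$. For $1\le i\le I$ and $b\le b_1$ let

$$Z^\pm(i,b):=K\cap\{\pm z>0,\ x_1/a_i+|z|/b\le1\}.$$

These sets increase with $b$. By (3.6), the description of the sections, and convexity, they lie in $\{|x|\le C\ell^da_i,\ |z|\le2b\}$. So they lie in $v+\eta(K-K)$. For any $b^+$ and $b^-$, the sets $Z^+(i,b^+)$ and $Z^-(i,b^-)$ together form the convex set

$$K\cap\{x_1/a_i+\max(z/b^+,-z/b^-)\le1\}.$$

For $1\le i,j\le I$ define the pairwise disjoint polytopes

$$Q_{ij}^\pm:=\{|x|_\infty\le\ell^{2d}a_i,\ x_1>a_{i+1},\ \pm z>b_{j+1},\ x_1/a_i+|z|/b_j\le1\}.$$

Write $\omega_{ij}:=\omega a_i^{d-1}b_j$. Shrinking $A$ towards $v$ shows that it contains a ball of radius $ca_i$ on which $ca_i\le x_1\le a_i/4$. Hence

$$c\,\omega_{ij}\le|K\cap Q^\pm_{ij}|\le|Q^\pm_{ij}|\le\ell^C\omega_{ij}.$$

Also $K\cap Q_{ij}^\pm\subset Z^\pm(i,b_j)$, and by (3.6) the difference has volume at most $\ell^C\omega_{ij}/\Lambda$.

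*A union bound.* Round the coefficients of the coordinate map to multiples of $n^{-10}$. This leaves $n^C$ possibilities and changes each $Q^\pm_{ij}$ by a negligible volume. Let $\pi$ be the sum of the uniform probability measures on the rounded polytopes. Replace each half-space defining $K$ by the nearest member of the $\Lambda^{-2}$-net of $\pi$, and call the resulting polytope $\tilde K$.

Let $T^\pm_{ij}$ be the intersection of $\tilde K$ with the rounded $Q^\pm_{ij}$. Then

$$|T_{ij}^\pm\triangle Z^\pm(i,b_j)|\le\Lambda^{-1/2}|T_{ij}^\pm|,\qquad k^{-3/4}\le V\eta^d\Lambda^{-CI}\le|T^\pm_{ij}|\le\Lambda^{-1/2}.$$

The array $(T_{ij}^\pm)$ belongs to a nonrandom family of at most $n^C\Lambda^{C\ell}\le\exp(\ell^{1.01})$ arrays of disjoint sets.

Call row $i$ *good* if, for each sign, some $T^\pm_{ij}$ with $j>I/2$ is high and some $T^\pm_{ij}$ with $j\le I/2$ is low. For a fixed array, the probability that no row is good is at most $\exp(-cI^2)\le\exp(-c\ell^{1.1})$. So with high probability every array has a good row.

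In a good row, (3.4) shows that $\nu(Z^\pm(i,b))$ passes from above $|\theta|$ to below $-|\theta|$ as $b$ increases. Two downcrossings finish the proof. □

**Pieces.** A *piece* is a pair of open convex polytopes $P'\subset P$ such that $X:=R\cap P'$ has $\nu(X)=0$. We call $P$ the *outline*. The set to be divided is $X$, while $P$ is a simplified record of how $X$ arose. We start from $P=P'=(0,C_0)^d$. If $P\subset R$, then $X$ is convex. It becomes a cell, and the piece is *finished*.

To *cut* a piece along a hyperplane $\Pi$ with sides $\Pi^\pm$, we apply Lemma 1 with $\theta=\nu(X\cap\Pi^+)$. We always take $K=P'\cap\{t>a\}\subset R$, for some affine $t$ and some level $a$, and the closure of $Z$ will lie in $\{t>a\}$. By convexity it follows that $P'\cap\Pi^\pm\cap G^\pm=Z^\pm$. We make $Z$ a cell and obtain the two pieces

$$(P'\cap\Pi^\pm)\setminus G^\pm\ \subset\ P\cap\Pi^\pm .$$

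Thus $P\setminus P'$ is always covered by the cells $Z$ removed from the ancestors of the piece. The hyperplanes $\Pi$ will come from a nonrandom countable list.

Most cuts are *halvings*. Since $d\ge3$, the ham sandwich theorem of Stone and Tukey (1942) gives a hyperplane that halves $\nu|_X$ and two further signed measures of our choice. Atoms are first spread over tiny balls, which causes an error of at most $d$. We then replace this hyperplane by the nearest member of a net, and cut.

It will be seen, inductively, that every line of descent has at most $\ell^{0.81}$ generations and that every outline has volume at least $k^{-1/10}$. In particular the polytopes $K$ have at most $\ell$ facets.

The next lemma makes the outlines lie almost on one side of a prescribed hyperplane through $O$. It will be applied $O(\log\ell)$ times along each line of descent, starting from the initial piece.

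**LEMMA 2.** *Let $u$ be a linear function of $x-O$ with $|\nabla u|\le1$, taken from a nonrandom list. Consider the initial piece, or one produced by $O(\log\ell)$ earlier applications of this lemma, and suppose its outline meets $B(O,\rho)$, where $\varrho\le\rho\le w^3$.*

*In $O(\log(1/\varrho))$ generations it can be divided into cells and pieces. Each new outline meets $B(O,\rho/w^2)$ and has at least $\varrho^C$ times the volume of the old one. On each new outline, either $u\ge-w$ throughout or $u\le w$ throughout.*

**PROOF.** Put $\eta_1:=\varrho^{2d}$, $\eta_2:=\eta_1^{4d}$ and $\beta:=\eta_2^{4d}$. In every cut we take $t=-\lambda$, $K=P'\cap\{\lambda<c_0\}$ and $\eta\le\eta_1$. By (R.1), $K\subset R$. The section $K\cap\Pi$ will contain a point near $O$. Hence $\lambda(v)\le2c_0/3$, and $Z$ stays away from $\{\lambda=c_0\}$.

An unfinished outline that comes near $O$ has diameter at least $c$. Each removed cell has diameter at most $C\eta_1$. So by (3.5),

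$$|P\setminus P'|\le C\ell\eta_1|P|.\tag{3.7}$$

*Reducing the imbalance.* Put $\rho_i:=\rho(1+i/\ell)$. Suppose that after $i$ generations $P$ meets $B(O,\rho_i)$. Shrinking $P$ towards a point of this ball gives

$$V_i:=|P\cap B(O,\rho_{i+1})|\ge c(\varrho/\ell)^d|P| .$$

Halve the piece. As the two further measures take volume on $P\cap B(O,\rho_{i+1})$ and the restriction of $\nu$ to $X\cap\{u>0\}$. Use the $\beta$-net for volume on $P$, and $\eta=\eta_2$.

Each side receives at least $0.49V_i$ of the first measure. By (3.7) we may therefore take $V=V_i/3$ in Lemma 1. By (3.3), $|\theta|\le CL\sqrt{k\beta|P|}$, which is within the range of that lemma. Each child meets $B(O,\rho_{i+1})$ and has $V_{i+1}\ge0.49V_i$.

Let $\phi_i:=\nu(X\cap\{u>0\})$. In passing to a child this quantity is halved, up to an error caused by the net and by $Z$. By (3.3) the error is at most $CL\sqrt{k\eta_2|P|}$. So $y_i:=|\phi_i|/\sqrt{kV_i}$ satisfies

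$$y_0\le CL(\ell/\varrho)^{d/2},\qquad y_{i+1}\le\tfrac34y_i+\eta_1^{7d/4}.$$

After $O(\log(1/\varrho))$ generations, each unfinished piece meets $B(O,2\rho)$ and has

$$|\nu(X\cap\{u>0\})|\le\eta_1^{3d/2}\sqrt{k|P|}.\tag{3.8}$$

*The final cut.* If $u\ge-w$ on $P$, or $u\le w$ on $P$, nothing more is needed. Otherwise each of the sets $P\cap\{\pm u>w/2\}$ has volume at least $(cw)^d|P|$. Shrink these two sets by the factor $8\rho/w$ towards a point of $P\cap B(O,2\rho)$. The images lie in $P\cap B(O,\rho/w^2)$, on opposite sides of $\{u=0\}$. Each has volume at least $c\varrho^d|P|$.

By (3.7) and (3.8), Lemma 1 applies with $\Pi=\{u=0\}$, $V=c\varrho^d|P|$ and $\eta=\eta_1$. We make this cut. The volume bound follows from $V_{i+1}\ge0.49V_i$ and the last estimate. □

**Flattening the boundary.** We now apply Lemma 2 repeatedly, starting with $\rho=\varrho$. Since $\varrho w^{-C\log\ell}\le w^3$, we may apply it $O(\log\ell)$ times. Write $y=x-O$.

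Apply it first to each coordinate $y_j$. After changing signs, $y_j\ge-w$ on $P$ for all $j$. Next apply it to differences of coordinates, and find one coordinate $e$ with $y_j\le e+Cw$ on $P$ for all $j$. Then apply it to the functions $y_j-ae$, choosing $a\in[0,1]$ by repeated bisection. After $O(\log\ell)$ applications, each outline lies within $C\ell^{-9}$ of a ray from $O$.

Choose $c_3>0$ so small that all functions in the list of the frame have absolute value at most $\frac12$ on $P\cap\{e\le c_3\}$. Call $P\cap\{e>c_3\}$ the *far part* of $P$. Its radial projection from $O$ onto $\partial R$ has diameter at most $C\ell^{-9}$. By (R.3), there are at most $C_0$ listed functions $\alpha$ such that $\gamma$ agrees with one of them at each point of the far part.

For each ordered pair of these functions, apply Lemma 2 to a constant multiple of $\alpha-\alpha'-M_3we$, where $M_3$ is a large constant. On each resulting outline, either $\alpha-\alpha'\le Cw$ throughout, or $\alpha>\alpha'$ on the far part. In particular, two of these functions that agree somewhere on the far part differ by at most $Cw$ on all of $P$.

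For an unfinished piece, let $\mathscr G$ consist of those $\alpha$ that agree with $\gamma$ somewhere on the far part. The far part is connected and $\gamma$ is continuous. So any two members of $\mathscr G$ differ by at most $\varepsilon:=Cw$ on $P$. Fix $\alpha_0\in\mathscr G$ and define the *depth* $t:=1-\alpha_0$. Then

$$P\cap\{t>\varepsilon\}\subset R,\qquad P\cap R\subset\{t>-\varepsilon\},\qquad|1-\alpha-t|\le\varepsilon\ \text{ on $P$, for }\alpha\in\mathscr G.\tag{3.9}$$

Intersect $P$ and $P'$ with $\{t>-\varepsilon\}$. This leaves $X$ unchanged and reduces $|P|$ by at most a constant factor. So far we have used at most $\ell^{0.71}$ generations, and $|P|\ge\exp(-\ell^{0.71})$. From now on $t$ and $\mathscr G$ are inherited by all descendants.

A *ridge* is a nonempty flat $\{\alpha=\alpha'=1\}$ with $\alpha\ne\alpha'$ in $\mathscr G$. There are $O(1)$ ridges. We claim:

(3.10) *If $P$ meets no ridge and contains a point $o$ with $t(o)>\varepsilon$, then $X$ is convex.*

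Near each point of $P\cap\partial R$, the function $\gamma$ coincides with the unique $\alpha\in\mathscr G$ that equals 1 at that point. Let $\mathscr G'$ be the set of $\alpha$ arising in this way. For $\alpha\in\mathscr G'$, the set $P\cap\{\alpha=\gamma=1\}$ is open and closed in the convex set $P\cap\{\alpha=1\}$, so the two sets are equal.

By (3.9), $o\in R$ and $\alpha(o)<1$ for all $\alpha\in\mathscr G$. Along a segment in $P$ from $o$, the function $\gamma$ therefore equals 1 exactly where some $\alpha\in\mathscr G'$ does, and it increases strictly there. So this happens at most once. Hence $P\cap R=P\cap\{\alpha<1\text{ for all }\alpha\in\mathscr G'\}$, which proves (3.10).

**Removing the ridges.** We treat the ridges one after another. Put $D:=\sup_Pt$, which is now at least $\frac12$. Two properties will be maintained:

(a) $D\ge\exp(-\ell^{0.66})$;

(b) $P\setminus P'$ is covered by at most $\ell$ slabs of the form $\{|t-a|\le\max(a,\varepsilon)/\Lambda\}$.

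Property (b) holds at present, because the cells removed so far have diameter at most $C\eta_1$.

An unfinished outline has a point with $t\le\varepsilon$. By (a) and (3.5),

$$|P\cap\{t<8\varepsilon\}|\le\sqrt\varepsilon\,|P|.\tag{3.11}$$

Let $S\subset P$ be convex, with points of depth below $2\varepsilon$ and points of depth above $8\varepsilon$. If $S$ meets a slab in (b), the range of $t$ on $S$ has length at least $c\max(a,\varepsilon)$. So (3.5) gives

$$|S\setminus P'|\le C\ell|S|/\Lambda .\tag{3.12}$$

Let the current ridge be $\mathcal E=\{\alpha=\alpha'=1\}$. We proceed in *rounds*. If $\mathcal E$ misses $P$ at the start of a round, we pass to the next ridge. Otherwise we test the piece as follows.

Rotate a half-space $W_\vartheta$ about $\mathcal E$, from $W_0=\{\alpha>1\}$ to $W_\pi=\{\alpha<1\}$. Put $P^\circ:=P\cap\{\alpha<1\}$ and $J:=\lceil\ell^{0.65}\rceil$. The set $P^\circ\cap W_\vartheta$ increases from the empty set to $P^\circ$. For $1\le j\le J+1$ define $\vartheta_j$ by

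$$|P^\circ\cap W_{\vartheta_j}|=\Lambda^{-j}|P|,$$

and for $j\le J$ put $T_j:=P^\circ\cap(W_{\vartheta_j}\setminus W_{\vartheta_{j+1}})$. These sets are determined by the outline and by $\alpha,\alpha'$. Since $\sqrt\varepsilon\le\Lambda^{-J-2}$, we obtain from (3.9), (3.11) and (3.12) that

$$|(X\cap W_{\vartheta_j})\triangle T_j|\le C\ell|T_j|/\Lambda.\tag{3.13}$$

*Case 1. The numbers $\nu(X\cap W_{\vartheta_j})$, $j\le J$, take both signs.*

By (3.3), rotation through an angle $\pi/n^2$ changes $\nu(X\cap W_\vartheta)$ by at most $CL^2$. So there is a multiple $\vartheta$ of $\pi/n^2$ such that $|\nu(X\cap W_\vartheta)|\le CL^2$ and both sides $P^\pm$ of the hyperplane $\Pi:=\partial W_\vartheta$ have volume at least $\Lambda^{-J}|P|/2$.

Let $D'$ be the smaller of the maximal depths of $P^+$ and $P^-$. By (3.5), $D'\ge c\Lambda^{-J}D$. A fraction at least $4^{-d}$ of each of $P^\pm$ has depth above $D'/2$. By (3.12), most of that part lies in $P'$.

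We may therefore cut along $\Pi$ with $K=P'\cap\{t>D'/4\}$, $V=k^{-1/5}$ and $\eta=\varepsilon/\Lambda^2$. The vertex $v$ has depth at least $3D'/8$, and the depth on $Z$ is within $\varepsilon/\Lambda$ of $t(v)$. So (b) persists. Neither child meets $\mathcal E$, and both pass to the next ridge.

*Case 2. They do not take both signs.*

Let $\tau$ be the sum of the uniform probability measures on $T_1,\dots,T_J$. We halve the piece, and then its descendants, for $\lceil5\log\Lambda\rceil$ generations. At each halving, with the current $P$ and $D$, the two further measures are $\tau|_P$ and volume on $P\cap\{t>(1-1/\ell)D\}$. The latter set has volume at least $(2\ell)^{-d}|P|$. We use the $\delta^3$-net for the sum of normalized volume on $P$ and normalized $\tau|_P$, omitting the second term if $\tau(P)=0$.

By (3.3), $|\theta|\le CL\sqrt{k\delta^3|P|}$. By (3.12), Lemma 1 applies with $K=P'\cap\{t>D/2\}$, $V=c\ell^{-d}|P|$ and $\eta=1/\Lambda$. The vertex $v$ has depth at least $0.7D$, and the depth on $Z$ is within $D/(2\Lambda)$ of $t(v)$. So (b) persists.

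Each child keeps a fraction at least $c\ell^{-d}$ of the volume, and a fraction at least $1-1/\ell$ of $D$. It keeps a fraction at most $0.6$ of $\tau(P)$. Consequently every unfinished outline $P^*$ at the end of the round satisfies

$$|T_j\cap P^*|\le|T_j|/\Lambda\quad\text{for all }j\le J.\tag{3.14}$$

Each such piece begins a new round.

**Termination.** Put $q:=\lceil\ell^{0.8}\rceil$, and provisionally stop any line of descent that meets Case 2 in $q$ successive rounds for one ridge. A line then has $O(q\log\Lambda)\le\ell^{0.81}$ generations and meets Case 1 only $O(1)$ times. The estimates above give

$$D\ge(c\Lambda^{-J})^C\ge\exp(-\ell^{0.66}),\qquad|P|\ge\exp(-\ell^{0.82})\ge k^{-1/10}.$$

This verifies (a) and our standing assumptions. It remains to show that, with high probability, no line is stopped.

The *history* of a line records its outlines, the kind of each step, and the linear functions chosen along the way. It does not record the cells $Z$, and it involves $R$ only through functions from the list of the frame. The choices in a history are of three kinds:

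- $O(\log\ell)$ choices from nonrandom lists of size $n^C$;
- $O(\log\ell\cdot\log(1/\varrho))$ choices from nets of size $\varrho^{-C}$, made in Lemma 2;
- $O(q\log\Lambda)$ choices from nets of size $\delta^{-C}$, made in Case 2.

Each net is determined by the preceding part of the history. So all histories, for all rooms, belong to a nonrandom family whose cardinality has logarithm at most

$$C\big(\ell\log\ell+\ell^{1.4}(\log\ell)^5+\ell^{1.4}(\log\ell)^2\big)\le\ell^{1.41}.$$

Fix a history that ends with $q$ successive rounds in Case 2. Let $P_1\supset\dots\supset P_{q+1}$ be the outlines at the beginnings of these rounds and at the end of the last one. Let $T_{ij}$ be the test sets of round $i$. We may assume the volume bounds above and (3.14), since they are properties of the history alone.

The sets $T'_{ij}:=T_{ij}\setminus P_{i+1}$ are nonrandom and pairwise disjoint. Their volumes lie between $k^{-3/4}$ and $\Lambda^{-1/2}$. The probability that no row $i$ contains both a high set and a low set is at most

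$$(2\cdot0.9^J)^q\le\exp(-c\ell^{1.45}).$$

So with high probability every such history has a row containing both. By (3.13), (3.14) and (3.4), a piece with that history would have been in Case 1 in the corresponding round. Hence no line is stopped.

Every piece is thus either finished or ends with an outline that meets no ridge. By (a) and (3.10), its set $X$ is convex. These sets and the removed cells $Z$ divide $R$, and $\nu$ vanishes on each of them. No observation lies on any of the cuts. □

### Proof of Theorem 2

We may confine the minimization to partitions into polytopes, since Proposition 2 uses only these. They are parametrized by Borel subsets of Euclidean spaces, so the infima and $\hat Q$ may be taken universally measurable.

With norms in $L_2(\Omega)$, the triangle inequality gives

$$\|H_n(\cdot|\hat Q)-f\|\le2\|\hat f-f\|+\inf_Q\|H_n(\cdot|Q)-f\|+1/n .$$

Together with Proposition 2 this proves (2.2).

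On $\Sigma_s$ there are no critical points. The constants in the proof of Proposition 2 then depend only on $d$, $\Omega$, $U$ and $b$, so (2.2) holds uniformly. Take for $\hat f$ a kernel estimate with a compactly supported kernel of order exceeding $s$ and bandwidth $n^{-1/(2s+d)}$. Its risk on $\Omega$ is $O(n^{-2s/(2s+d)})$.

For large $b$, the class $\Sigma_s$ contains a smooth density that satisfies (C.3) and meets the defining bounds strictly. Adding small bumps to it gives the usual lower bound $cn^{-2s/(2s+d)}$ for all estimates; see Tsybakov (2009), Chapter 2, for the method. Proposition 1 gives the further lower bound $cn^{-4/(d+1)}$ for all histograms with convex cells. Finally, $2s/(2s+d)<4/(d+1)$ exactly when $(d-3)s<2d$. □
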